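\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the Emme--Hubert limit law for matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Emme and Hubert proved that if the means of a sequence $(A_n)_{n\in\N}$ of $d\times d$ complex matrices converge to $A$, and the means of their norms are bounded, then $\left(I_d+\frac tn A_0\right)\dots\left(I_d+\frac tn A_n\right)$ tends to $\exp(tA)$ for every complex $t$. We give a short proof of this theorem. Once the partial products are divided on the left by their expected values, the discrete Gr\"onwall inequality applies directly. The product is never expanded, and no summation or integration by parts is needed.
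\end{abstract}

\section{Introduction}

A product of $n$ matrices, each a perturbation of the identity at scale $1/n$, obeys a law of large numbers: under mild assumptions its limit only depends on the mean of the perturbations. Emme and Hubert \cite{EH} gave a deterministic form of this law, recalled in Theorem \ref{t.main}, and concentration inequalities for independent factors followed in \cite{HW,HNTW}. The proof in \cite{EH} expands the product in powers of $t$, finds the limit of each coefficient by induction, using a lemma on weighted means obtained by Abel summation, and concludes by dominated convergence. Other methods have been used for the related products $e^{tA_1/n}\dots e^{tA_n/n}$. Anshelevich and Nguyen \cite[Proposition 8]{AN} cut them into blocks, under assumptions on the means over each block. Burgarth, Facchi, Gramegna and Yuasa \cite[Lemma 1 and Theorem 6]{BFGY} treat unitary factors by Duhamel's formula and an integration by parts. The closest work, and the simplest argument we know of under the hypotheses of \cite{EH}, is that of Komagorov \cite[Lemma 3.4]{K}. He interpolates the products of exponentials in continuous time, applies Gr\"onwall's inequality to the difference of two of them, and integrates by parts to control the remainder. For linear differential equations, results of this kind go back at least to Reid \cite{R} and Opial \cite{O}.

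Our purpose is to show that Gr\"onwall's inequality is enough on its own, provided it is applied to a suitable quotient instead of a difference. This removes the step common to \cite{EH,BFGY,K}, namely the summation or integration by parts, and lets us work with the finite products themselves.

\begin{theorem}[Emme--Hubert]\label{t.main}
Let $(A_n)_{n\in\N}$ and $A$ be $d\times d$ complex matrices. Assume that, for some norm $\|\cdot\|$ and some constant $\alpha$,
$$
\lim_{n\to+\infty}\frac1n\sum_{k=0}^{n-1}A_k=A
\qquad\text{and}\qquad
\frac1n\sum_{k=0}^{n}\|A_k\|\leq\alpha\quad\text{for all } n\geq1.
$$
Then, for every $t$ in $\C$,
$$
\lim_{n\to+\infty}\left(I_d+\frac tn A_0\right)\dots\left(I_d+\frac tn A_n\right)=\exp(tA),
$$
and the same holds if the product stops at $A_{n-1}$.
\end{theorem}

\begin{remark}
The idea is easiest to see in continuous time; this remark is only a motivation. Let $P'=PB$ and $P(0)=I_d$, where $B(s)$ oscillates around $A$, so that the primitive of $B-A$ is small. The two usual ways of comparing $P$ with $e^{sA}$ are
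$$
\left(P-e^{sA}\right)'=P(B-A)+\left(P-e^{sA}\right)A
\qquad\text{and}\qquad
\left(Pe^{-sA}\right)'=P(B-A)e^{-sA},
$$
as in \cite{K} and \cite{BFGY} respectively. In both, $B-A$ is multiplied by a varying weight, which has to be removed by parts. If we divide on the other side and set $V=e^{-sA}P-I_d$, we get
$$
V'=(B-A)+(VB-AV).
$$
The weight has disappeared, and everything other than $B-A$ is linear in $V$. The case $B=A$ of this two-sided equation is a standard way to check that a propagator is invertible, see for instance \cite[(2.32)]{NSY}. To our knowledge, it has not been used to prove Theorem \ref{t.main}.
\end{remark}

\section{Proof of Theorem \ref{t.main}}

\begin{proof}
All norms on $\mathcal M_d(\C)$ are equivalent, so after changing $\alpha$ we may use an operator norm. Fix $t$. For a given $n\geq1$ and for $0\leq m\leq n+1$, set
$$
E=\exp\left(-\frac tn A\right),\qquad F_k=I_d+\frac tn A_k,\qquad V_m=E^mF_0\dots F_{m-1}-I_d,
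$$
with $V_0=0$. We show that $\max_m\|V_m\|$ tends to $0$. By definition, $V_{k+1}=E(V_k+I_d)F_k-I_d$. Subtracting $V_k$ and summing over $k<m$ gives
\begin{equation}\label{e.key}
V_m=\sum_{k<m}(EF_k-I_d)+\sum_{k<m}(EV_kF_k-V_k).
\end{equation}

Let $\delta_n$ be the largest norm of the first sum for $m\leq n+1$. With $S_m=\sum_{k<m}(A_k-A)$, this sum is
\begin{equation}\label{e.source}
\frac tn\,ES_m+m\left(E\left(I_d+\frac tn A\right)-I_d\right).
\end{equation}
By hypothesis $\|S_m\|=o(m)$, hence $\max_{m\leq n+1}\|S_m\|=o(n)$. By the exponential series, $E$ is bounded and $E\left(I_d+\frac tn A\right)-I_d=O(1/n^2)$. Thus $\delta_n$ tends to $0$.

In the second sum, $EV_kF_k-V_k=(E-I_d)V_kF_k+V_k(F_k-I_d)$ has norm at most $c_k\|V_k\|$, where
$$
1+c_k=\bigl(1+\|E-I_d\|\bigr)\bigl(1+\|F_k-I_d\|\bigr)\leq e^{|t|\|A\|/n}\,e^{|t|\|A_k\|/n}.
$$
So \eqref{e.key} gives $\|V_m\|\leq\delta_n+\sum_{k<m}c_k\|V_k\|$, which is the assumption of the classical discrete Gr\"onwall inequality.

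\begin{lemma}\label{l.gronwall}
If nonnegative numbers satisfy $v_m\leq\delta+\sum_{k<m}c_kv_k$ for $0\leq m\leq N$, then $v_m\leq\delta\prod_{k<m}(1+c_k)$ for $0\leq m\leq N$.
\end{lemma}

We obtain, for all $m\leq n+1$,
\begin{equation}\label{e.bound}
\|V_m\|\leq\delta_n\,e^{|t|(2\|A\|+\alpha)}\underset{n\to+\infty}{\longrightarrow}0.
\end{equation}
Since $F_0\dots F_{m-1}=\exp\left(\frac mn tA\right)(I_d+V_m)$, the cases $m=n+1$ and $m=n$ are the two claims of the theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l.gronwall}]
Let $b_m=\delta+\sum_{k<m}c_kv_k$, so that $v_m\leq b_m$. Then $b_0=\delta$ and $b_{m+1}=b_m+c_mv_m\leq(1+c_m)b_m$.
\end{proof}

\begin{remark}
The proof also bounds the error. Keep the operator norm and let $\epsilon_n=\frac1n\max_{m\leq n+1}\|S_m\|$. For any matrix $Y$,
$$
\left\|e^{-Y}(I_d+Y)-I_d\right\|\leq\sum_{j\geq2}\frac{j-1}{j!}\|Y\|^j\leq\frac12\|Y\|^2e^{\|Y\|},
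$$
so \eqref{e.source} gives $\delta_n\leq e^{|t|\|A\|}\left(|t|\epsilon_n+|t|^2\|A\|^2/n\right)$. Together with \eqref{e.bound}, this shows that, for all $m\leq n+1$,
\begin{equation}\label{e.rate}
\left\|F_0\dots F_{m-1}-\exp\left(\frac mn tA\right)\right\|\leq\left(|t|\,\epsilon_n+\frac{|t|^2\|A\|^2}{n}\right)e^{|t|(\alpha+5\|A\|)}.
\end{equation}
In particular, the convergence in Theorem \ref{t.main} is uniform for bounded $t$. The dimension was only used to change the norm, so the theorem and \eqref{e.rate} hold in any unital complex Banach algebra, for its own norm. That the theorem should extend in this way was noted in \cite[Remark 5]{AN}, and an estimate similar to \eqref{e.rate} for products of exponentials appears in \cite[Section 5]{K}.
\end{remark}

\section{Applications to dynamics}

We recover \cite[Corollary 3.1]{EH}, and \eqref{e.rate} adds a uniform version for uniquely ergodic systems.

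\begin{cor}\label{c.dyn}
Let $T$ be an ergodic measure-preserving map of a probability space $(X,\mathcal B,\mu)$, let $f:X\to\mathcal M_d(\C)$ be integrable, and let $A=\int_Xf\,d\mu$. For almost every $x$ in $X$, uniformly for $t$ in bounded subsets of $\C$,
$$
\lim_{n\to+\infty}\left(I_d+\frac tn f(x)\right)\dots\left(I_d+\frac tn f(T^{n-1}x)\right)=\exp(tA).
$$
If moreover $X$ is a compact metric space, $T$ and $f$ are continuous, and $\mu$ is the only $T$-invariant Borel probability measure, then the convergence holds for every $x$, uniformly in $x$.
\end{cor}

\begin{proof}
Take $A_k=f(T^kx)$. For almost every $x$, Birkhoff's theorem applied to the entries of $f$ and to $\|f\|$ gives the two hypotheses of Theorem \ref{t.main}, and we apply \eqref{e.rate} with $m=n$. In the uniquely ergodic case, the Birkhoff averages of a continuous function converge uniformly to its integral \cite[Theorem 6.19]{W}. Hence $\sup_x\|S_m\|=o(m)$, and $\epsilon_n$ tends to $0$ uniformly in $x$. We conclude by \eqref{e.rate} with $\alpha=2\max\|f\|$.
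\end{proof}

\begin{remark}
The walk on horocycles of \cite[Corollary 3.2]{EH} is the case where $T$ is the shift on $\{1,2\}^\N$, and $f(x)$ is $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ if $x_0=1$ and $\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ if $x_0=2$. Suppose that the ergodic measure $\mu$ gives positive masses $p$ and $q$ to the cylinders $[1]$ and $[2]$. Then $A=\left(\begin{smallmatrix}0&p\\q&0\end{smallmatrix}\right)$ satisfies $A^2=pq\,I_2$, and the almost sure limit is
$$
\exp(tA)=\begin{pmatrix}
\cosh(t\sqrt{pq}) & \sqrt{p/q}\,\sinh(t\sqrt{pq})\\[2pt]
\sqrt{q/p}\,\sinh(t\sqrt{pq}) & \cosh(t\sqrt{pq})
\end{pmatrix}.
$$
This corrects misprints in the matrix displayed in the arXiv version of that corollary.
\end{remark}

\end{document}
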